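\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ARE}{\mathrm{ARE}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\begin{frontmatter}

\title{\sc On the Sharp Serial Form of the ``$6/\pi$ Result''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hodges and Lehmann proved that $6/\pi$ is the supremum of the asymptotic relative efficiency (ARE) of Wilcoxon to van der Waerden tests. For the serial analogue, which compares Spearman-Wald-Wolfowitz or Kendall autocorrelations with van der Waerden ones, Hallin, Swan and Verdebout obtained the bound $(6/\pi)^2\approx3.648$, and their numerical study suggested a supremum near $18/\pi^2\approx1.824$. We show that the supremum is $9/4$. More generally, we find the exact range of the ARE of one rank autocorrelation with respect to another, without symmetry or convexity assumptions. The constant $9/4$ becomes $2.008\ldots$ for unimodal densities, $2$ for symmetric unimodal densities, and $18/\pi^2$ for normal scale mixtures. We also give a remainder term with optimal exponent, and the sharp constant for elliptical innovations in every dimension.
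\end{abstract}

\end{frontmatter}

\section{Introduction}

If a test $\phi_2$ needs about $\lambda n$ observations to reach, under density $f$, the local power that a test $\phi_1$ reaches with $n$ observations, then $\lambda$ is called Pitman's asymptotic relative efficiency, $\ARE_f(\phi_1/\phi_2)$; see Chapter~14 of \cite{vdV}. As $f$ is unknown in practice, bounds that hold for all $f$ are of particular interest.

The best known bounds compare the Wilcoxon and van der Waerden location tests $\phi_{\rm W}$ and $\phi_{\rm vdW}$ with Student's test $\phi_{\mathcal N}$. They read
\[
\ARE_f(\phi_{\rm W}/\phi_{\mathcal N})\ge0.864\qquad\text{and}\qquad \ARE_f(\phi_{\rm vdW}/\phi_{\mathcal N})\ge1,
\]
and are due to Hodges and Lehmann \cite{HL56} and to Chernoff and Savage \cite{CS58}. Time-series versions were proved by Hallin and Tribel \cite{HT00} and Hallin \cite{H94}, and elliptical ones by Hallin and Paindaveine \cite{HP02,HP04}.

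In 1961, Hodges and Lehmann \cite{HL61} compared the two rank tests with each other, and found that
\begin{equation}\label{HL}
\sup_f\ARE_f(\phi_{\rm W}/\phi_{\rm vdW})=6/\pi .
\end{equation}
Gastwirth \cite{G70} treated other scores. Loh \cite{L84} and Cap\'era\`a \cite{C88} showed that many nonserial AREs are monotone with respect to tail orderings, which gives bounds over restricted classes of densities.

The serial problem was taken up by Hallin, Swan and Verdebout \cite{HSV}. Write $\ARE^*_f$ for the efficiency, in ARMA models with innovation density $f$, of the tests based on Spearman-Wald-Wolfowitz autocorrelations with respect to those based on van der Waerden autocorrelations. Proposition~2.4 of \cite{HSV}, which deals with symmetric densities and convex or concave scores, gives
\begin{equation}\label{old}
\ARE_f^*\le(6/\pi)^2\approx3.648 .
\end{equation}
Its authors doubted that \eqref{old} is sharp, because a serial ARE is a product of two factors that seem to be maximized by different densities. Their computations pointed to a supremum of about $(6/\pi)(3/\pi)$. We know of no later improvement of \eqref{old}.

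Our main result is that there is no trade-off between the two factors: any possible value of the first occurs together with any possible value of the second. This gives the exact range of serial AREs for general scores. In particular,
\begin{equation}\label{new}
0<\ARE^*_f<9/4,
\end{equation}
whether $f$ is symmetric or not, and every value in that interval occurs.

Section~\ref{general} contains the main result (Proposition~\ref{range}), the sharp form of both parts of Proposition~2.4 of \cite{HSV} (Proposition~\ref{convex}), and a remainder term for \eqref{new}. Section~\ref{unimodal} deals with unimodal densities, for which the two factors do interact; there we also identify a class for which the value suggested in \cite{HSV} is the right one. Section~\ref{elliptical} covers elliptical innovations, and Section~\ref{numerical} collects numerical values.

\section{Asymptotic relative efficiencies of rank autocorrelations}

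Let $\cF_2$ be the class of absolutely continuous densities $f$ with finite variance $\sigma_f^2$ and finite Fisher information $\cI(f):=\int\varphi_f^2f$, where $\varphi_f:=-f'/f$. The distribution function of $f$ is $F$. By a \emph{score} we mean a nonconstant function $J$ on $(0,1)$, with $\int_0^1J=0$, which is the difference of two nondecreasing, continuously differentiable, square-integrable functions. Put
\[
\cK(J):=\int_0^1J^2,\qquad \cK(J,f):=\int_0^1J\,\varphi_f(F^{-1}),\qquad \cJ(J,f):=\int_0^1J\,F^{-1}.
\]
These quantities do not change when $f$ is shifted.

Let $R_1,\dots,R_n$ be the ranks of the residuals, and let $\phi^r_{J_1J_2}$ denote the tests based on the standardized sums $\sum_tJ_1(R_t/(n+1))J_2(R_{t-i}/(n+1))$, $i\ge1$. Against local ARMA alternatives with innovation density $f\in\cF_2$,
\begin{equation}\label{are}
\ARE^*_f(\phi^r_{J_1J_2}/\phi^r_{J_3J_4})=\frac{\cK(J_3)\cK(J_4)}{\cK(J_1)\cK(J_2)}\,C_f^2D_f^2,
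\end{equation}
where
\[
C_f:=\frac{\cK(J_1,f)}{\cK(J_3,f)}\qquad\text{and}\qquad D_f:=\frac{\cJ(J_2,f)}{\cJ(J_4,f)};
\]
see \cite{HP94} and equation (2.16) of \cite{HSV}.

Throughout, $v:=u-1/2$, and $\Phi$ is the standard normal distribution function. The Spearman-Wald-Wolfowitz tests $\phi^r_{\rm SWW}$ have both scores equal to $v$, and the van der Waerden tests $\phi^r_{\rm vdW}$ have both equal to $\Phi^{-1}$. For this pair, \eqref{are} reads $\ARE^*_f=144\,C_f^2D_f^2$. Kendall autocorrelations have the same AREs as the Spearman-Wald-Wolfowitz ones \cite{FGH}, so all statements about $\phi^r_{\rm SWW}$ apply to them too.

Define $T_J(u):=\int_u^1J$, which is positive on $(0,1)$ when the score $J$ is nondecreasing. For $J=v$ and $J=\Phi^{-1}$, this function is, respectively,
\[
w(u):=u(1-u)/2\qquad\text{and}\qquad \psi(u):=\Phi'(\Phi^{-1}(u)).
\]
Note that $(\Phi^{-1})'=1/\psi$. Let $h_f:=f\circ F^{-1}$, and let $\nu_f$ be the image under $F$ of Lebesgue measure on $\{0<F<1\}$. Then $h_f>0$ a.e., and $\nu_f$ charges every open subinterval of $(0,1)$. Finally, call \emph{profile} any positive, locally Lipschitz function on $(0,1)$ that is proportional to $\psi$ near $0$ and near $1$.

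The identities below are classical integrations by parts; see \cite{G70,GW68}. For the normal score, it was noted in \cite{MSSV} that finite Fisher information removes the boundary terms.

\begin{lemma}\label{rep}
(i) For $f\in\cF_2$, the function $h_f$ is absolutely continuous, vanishes at $0$ and $1$, and satisfies $\int_0^1(h_f')^2=\cI(f)$. For any score $J$,
\begin{equation}\label{parts}
\cK(J,f)=\int_0^1J'h_f\dd u\qquad\text{and}\qquad\cJ(J,f)=\int_0^1T_J\dd\nu_f ,
\end{equation}
and both integrals converge absolutely.

(ii) Every profile $h$ equals $h_f$ for some positive $f\in\cF_2$, and then $\mathrm d\nu_f=\mathrm du/h$. If $h$ is symmetric about $1/2$, or unimodal, then $f$ is symmetric, or unimodal.
\end{lemma}

\begin{proof}
(i) As $f$ and $f'$ are integrable, $f$ vanishes at $\pm\infty$. A change of variables gives $h_f(u)=-\int_0^u\varphi_f(F^{-1})=\int_u^1\varphi_f(F^{-1})$. This proves the first sentence, and shows that $h_f^2(u)\le\cI(f)\min(u,1-u)$.

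By linearity, we may assume that $J$ is nondecreasing. Being square-integrable, it satisfies $\min(u,1-u)J^2(u)\to0$ at both endpoints. Hence $Jh_f\to0$ there, and integration by parts gives the first identity. For the second, let $X$ have density $f$, and write $X=\int(1_{\{X>x\}}-1_{\{0>x\}})\dd x$. Since $J(F(X))$ is centered, Fubini's theorem gives $\mathrm E[J(F(X))X]=\int T_J(F(x))\dd x$.

(ii) The function $Q(u):=\int_{1/2}^u1/h$ is an affine function of $\Phi^{-1}$ near each endpoint, hence an increasing $C^1$ diffeomorphism from $(0,1)$ onto $\mathbb R$. Its inverse $F$ has density $f=h\circ F$, which is positive and locally Lipschitz, with Gaussian tails. All claims follow.
\end{proof}

\subsection{The general case}\label{general}

Assume that $J_3'>0$ and that $J_4$ is nondecreasing, and set
\[
p:=J_1'/J_3',\qquad q:=T_{J_2}/T_{J_4}.
\]
By \eqref{parts}, $C_f$ is a weighted mean of $p$, and $D_f$ is a weighted mean of $q$. The first mean is driven by the places where $h_f$ is large, and the second by the places where it is small. We can therefore adjust them separately. Write $\langle p\rangle$ for the open interval $(\inf p,\sup p)$ if $p$ is not constant, and for the set consisting of its single value otherwise.

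\begin{proposition}\label{range}
Let $J_1,\dots,J_4$ be scores, with $J_3'>0$ and $J_4$ nondecreasing. Then
\begin{equation}\label{rect}
\{(C_f,D_f):f\in\cF_2\}=\langle p\rangle\times\langle q\rangle .
\end{equation}
In particular, with both sides possibly infinite,
\[
\sup_{f\in\cF_2}\ARE^*_f(\phi^r_{J_1J_2}/\phi^r_{J_3J_4})
=\frac{\cK(J_3)\cK(J_4)}{\cK(J_1)\cK(J_2)}\,
\sup_{u}\left(\frac{J_1'(u)}{J_3'(u)}\right)^{2}
\sup_{u}\left(\frac{\int_u^1J_2}{\int_u^1J_4}\right)^{2}.
\]
If the four scores are skew-symmetric about $1/2$, the same holds when $f$ is restricted to be symmetric.
\end{proposition}

\begin{proof}
The functions $p$ and $q$ are continuous, and the finite measures $J_3'h_f\dd u$ and $T_{J_4}\dd\nu_f$ charge every open interval. Hence $C_f\in\langle p\rangle$ and $D_f\in\langle q\rangle$.

Conversely, fix $c\in\langle p\rangle$ and $d\in\langle q\rangle$, and put $\alpha:=J_1'-cJ_3'$ and $\beta:=T_{J_2}-dT_{J_4}$. By Lemma~\ref{rep}, it suffices to find a profile $h$ with
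\begin{equation}\label{target}
\int_0^1\alpha h=0\qquad\text{and}\qquad\int_0^1\beta/h=0.
\end{equation}
The same lemma, applied to the normal density, shows that $\alpha\psi$ and $\beta/\psi$ are integrable.

Suppose first that neither $p$ nor $q$ is constant. The continuous functions $\alpha$ and $\beta$ then take both signs. We can thus choose nonnegative Lipschitz functions $a_+,a_-,b_+,b_-$, with pairwise disjoint compact supports in $(0,1)$, such that
\[
\int_0^1\alpha\psi a_\pm=\pm1\qquad\text{and}\qquad\int_0^1\beta b_\pm/\psi=\pm1 .
\]
For real $s$ and $t$, let $a_s:=\max(s,0)a_++\max(-s,0)a_-$, define $b_t$ likewise, and consider the profile
\begin{equation}\label{hst}
h_{s,t}:=\psi\,\frac{1+a_s}{1+b_t}.
\end{equation}
As the supports are disjoint,
\[
\int_0^1\alpha h_{s,t}=s+e_1\qquad\text{and}\qquad\int_0^1\frac{\beta}{h_{s,t}}=t+e_2,
\]
where
\[
e_1:=\int_0^1\frac{\alpha\psi}{1+b_t}\qquad\text{and}\qquad e_2:=\int_0^1\frac{\beta}{\psi(1+a_s)}.
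\]
Both $e_1$ and $e_2$ are bounded continuous functions of $(s,t)$. By Brouwer's theorem, applied to a large square, the map $(s,t)\mapsto-(e_1,e_2)$ has a fixed point. At that point, \eqref{target} holds.

If $p$ is constant, then $\alpha=0$, the first equation in \eqref{target} is void, and we take $a_\pm=0$. A constant $q$ is handled in the same way. Finally, for skew-symmetric scores, $\alpha$ and $\beta$ are symmetric about $1/2$, so $a_\pm$ and $b_\pm$ can be chosen symmetric.
\end{proof}

The scores $J_1$ and $J_2$ need not be monotone here, so that redescending scores such as the Cauchy and Student ones are allowed. For the scores considered in Proposition~2.4 of \cite{HSV}, the supremum has a closed form. Let $\|J\|_1:=\int_0^1|J|$.

\begin{proposition}\label{convex}
Let $J_1$ and $J_2$ be nondecreasing scores, skew-symmetric about $1/2$, with positive derivatives at $1/2$.
\begin{itemize}
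\item[(i)] If both are convex on $[1/2,1)$, then
\[
\sup_{f\in\cF_2}\ARE^*_f(\phi^r_{\rm SWW}/\phi^r_{J_1J_2})=\frac{9\,\cK(J_1)\cK(J_2)}{\big(J_1'(1/2)\,\|J_2\|_1\big)^2}.
\]
\item[(ii)] If both are concave on $[1/2,1)$, then
\[
\sup_{f\in\cF_2}\ARE^*_f(\phi^r_{J_1J_2}/\phi^r_{\rm SWW})=\frac{\big(J_1'(1/2)\,\|J_2\|_1\big)^2}{9\,\cK(J_1)\cK(J_2)}.
\]
\end{itemize}
The suprema over symmetric densities are the same.
\end{proposition}

\begin{proof}
In case (i), $J_1'$ is minimal at $1/2$, and $J_2/v$ is nondecreasing on $(1/2,1)$. For $t\ge1/2$, the ratio $T_{J_2}(t)/w(t)$ is the mean of $J_2/v$ over $(t,1)$ with weight $v$, so it is nondecreasing in $t$. By symmetry, its minimum over $(0,1)$ is $T_{J_2}(1/2)/w(1/2)=4\|J_2\|_1$. Now apply Proposition~\ref{range}, with $\cK(v)=1/12$. In case (ii), the monotonicities are reversed, and the two minima become maxima of nonnegative functions.
\end{proof}

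The bounds of \cite{HSV} are these expressions with $J_2'(1/2)$ in place of $4\|J_2\|_1$. Comparing $J_2$ with its tangent at $1/2$ shows that the new bounds are strictly smaller, unless $J_2$ is linear.

From now on, unless other scores are mentioned, $C_f$, $D_f$, $p$ and $q$ refer to the comparison of $\phi^r_{\rm SWW}$ with $\phi^r_{\rm vdW}$. Thus $p=\psi$ and $q=w/\psi$. Both functions are symmetric about $1/2$ and decrease strictly to $0$ as $|v|$ increases; for $q$, this follows as in the last proof, since $\Phi^{-1}/v$ increases strictly to infinity. Their maxima are
\[
p_*:=1/\sqrt{2\pi}\qquad\text{and}\qquad q_*:=\sqrt{2\pi}/8 .
\]
Since $144\,p_*^2q_*^2=9/4$, we obtain from \eqref{rect}
\begin{equation}\label{ninefour}
\{\ARE^*_f:f\in\cF_2\}=(0,\,9/4).
\end{equation}

The next result measures how far from the normal a density must be for $\ARE^*_f$ to approach $9/4$. We use the scale-free quantity $\sigma_f^2\cI(f)$, which is at least one by the Cram\'er-Rao inequality, and equals one at the normal.

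\begin{proposition}\label{remainder}
There are absolute constants $\gamma_1,\gamma_2>0$ such that, for all $M\ge1$,
\[
\gamma_1M^{-2/11}\le\frac94-\sup\big\{\ARE^*_f:f\in\cF_2,\ \sigma_f^2\cI(f)\le M\big\}\le\gamma_2M^{-2/11}.
\]
\end{proposition}

\begin{proof}
Write $h=h_f$, $A:=\int h/\psi\dd u$, $B:=\int\psi\dd\nu_f$, and
\[
\varepsilon:=\max\left(\frac1A\int v^2\,\frac h\psi\dd u,\ \frac1B\int v^2\psi\dd\nu_f\right).
\]
The functions $(1-p/p_*)/v^2$ and $(1-q/q_*)/v^2$ tend to $\pi$ and $4-\pi$ at $u=1/2$ (use $\psi''=-1/\psi$), and to $4$ at the endpoints. They are therefore bounded away from zero and infinity. Also, for $x,y\in[0,1]$, the number $1-x^2y^2$ lies between $\max(1-x,1-y)$ and four times that maximum. Taking $x=C_f/p_*$ and $y=D_f/q_*$, we see that $(9/4-\ARE_f^*)/\varepsilon$ lies between two positive absolute constants.

For the left-hand inequality, we must thus bound $\varepsilon^{11/2}\sigma_f^2\cI(f)$ from below. This is trivial if $\varepsilon>1/256$, so let $\varepsilon\le1/256$. By the Cauchy-Schwarz inequality on $\{0<F<1\}$, with $V:=F-1/2$,
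\begin{equation}\label{cs}
\frac1{144}=\left(\int V^2f\dd x\right)^2\le\int\frac{V^2f^2}{\psi(F)}\dd x\int V^2\psi(F)\dd x\le\varepsilon^2AB .
\end{equation}
By Markov's inequality, the integral of $h/\psi$ over $\{|v|>2\sqrt\varepsilon\}$ is at most $A/4$. Hence there are points $u_1$ in $\{|v|\le2\sqrt\varepsilon\}$ and $u_2$ in $\{2\sqrt\varepsilon<|v|\le4\sqrt\varepsilon\}$ with
\[
\frac{h(u_1)}{\psi(u_1)}\ge\frac{3A}{16\sqrt\varepsilon}\qquad\text{and}\qquad\frac{h(u_2)}{\psi(u_2)}\le\frac{A}{16\sqrt\varepsilon}.
\]
Since $\psi(u_1)\ge\psi(u_2)\ge\psi(3/4)$ and $|u_1-u_2|\le6\sqrt\varepsilon$,
\[
\cI(f)=\int_0^1(h')^2\ge\frac{(h(u_1)-h(u_2))^2}{|u_1-u_2|}\ge\frac{\psi^2(3/4)\,A^2}{384\,\varepsilon^{3/2}}.
\]
Moreover, $\sigma_f\ge\cJ(\Phi^{-1},f)=B$. Together with \eqref{cs}, this gives the required bound.

For the right-hand inequality, let $\Lambda(x):=\max(1-|x|,0)$, $0<\delta\le1/12$, and $\eta:=\delta\exp(-\delta^{-2})$. Consider the profile
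\[
h:=\psi\min(\eta+|v|,1/4)+\delta^{-3}\Lambda(|v|/\delta-2).
\]
Its second term is supported in $\{\delta\le|v|\le3\delta\}$ and has integral $2\delta^{-2}$. Thus
\[
A\ge2\delta^{-2}\qquad\text{and}\qquad B\ge\int_{-\delta}^{\delta}\frac{\mathrm dv}{\eta+|v|}\ge2\delta^{-2},
\]
while $\int v^2h/\psi$ and $\int v^2\psi/h$ stay bounded as $\delta\to0$. Hence $\varepsilon=O(\delta^2)$. Next, $\cI(f)=\int(h')^2=O(\delta^{-7})$, and
\[
\left|\int_{1/2}^u\frac1h\right|\le4|\Phi^{-1}(u)|+\frac{\log(1+1/(4\eta))}{\psi(3/4)},
\]
so that $\sigma_f^2=O(\delta^{-4})$. Therefore $\sigma_f^2\cI(f)=O(\delta^{-11})$. For large $M$, take for $\delta$ a suitable multiple of $M^{-1/11}$. The remaining values of $M$ are covered by increasing $\gamma_2$.
\end{proof}

The nearly extremal densities just constructed have both high peaks and a wide, almost empty gap at quantiles close to the median. None of the families examined numerically in \cite{HSV} has such a gap.

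\subsection{The unimodal case}\label{unimodal}

A unimodal density may have a high peak, but it cannot have a gap. Two tools will be used to find the resulting constants.

The first is a tail-ordering argument of the kind used in \cite{L84,C88} for nonserial AREs. Let $f$ be symmetric about $0$, let $J$ be a skew-symmetric score, and let $G$ be either $v$ or $\Phi^{-1}$. Suppose that $J/v$ and $F^{-1}/G$ are nondecreasing on $(1/2,1)$. Chebyshev's inequality for monotone functions, with weight $vG$ on $(1/2,1)$, gives
\begin{equation}\label{cheb}
\frac{\int_0^1JF^{-1}}{\int_0^1vF^{-1}}\ge\frac{\int_0^1JG}{\int_0^1vG}.
\end{equation}
The inequality is reversed if $J/v$ is nonincreasing.

The second is the insertion of a narrow peak, the device by which Hodges and Lehmann \cite{HL61} approached $6/\pi$. For a profile $h$ and $a\in(0,1)$, put
\begin{equation}\label{peak}
h^\delta(u):=h(u)+\delta^{-2}\Lambda((u-a)/\delta).
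\end{equation}
As $\delta\to0$, we have $\delta\int J'h^\delta\to J'(a)$ and, by dominated convergence, $\int T_J/h^\delta\to\int T_J/h$. So, for any scores as in Proposition~\ref{range}, $C_f$ tends to $p(a)$, while $D_f$ tends to its value at $h$. If $h$ is unimodal and maximal at $a$, then $h^\delta$ is unimodal.

\begin{proposition}\label{symuni}
If $f$ is restricted to the symmetric unimodal densities in $\cF_2$, the supremum in Proposition~\ref{convex}(i) becomes
\[
\frac{\cK(J_1)\cK(J_2)}{\big(J_1'(1/2)\int_0^1vJ_2\big)^2},
\]
and the supremum in Proposition~\ref{convex}(ii) becomes the reciprocal of this expression.
\end{proposition}

\begin{proof}
Center $f$ at $0$. Then $F^{-1}$ is convex on $[1/2,1)$ and vanishes at $1/2$, so $F^{-1}/v$ is nondecreasing there. The upper bounds follow from \eqref{cheb}, or its reverse, with $J=J_2$ and $G=v$, together with $0\le C_f\le p(1/2)$, where $C_f$ and $p$ refer to the scores being compared.

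The profiles $h_n:=\min(n\psi,1)$ are symmetric and unimodal. They satisfy $h_n\ge\psi$ and $h_n\to1$, so that $\int T_J/h_n\to\int T_J=\int vJ$ for every score $J$. Applying \eqref{peak} to $h_n$, with $a=1/2$, shows that the bounds are sharp.
\end{proof}

Symmetry had no effect on the supremum in \eqref{ninefour}. Among unimodal densities, it has one. Define
\begin{equation}\label{kappa}
\kappa:=2\max_{z\in\mathbb R}\ e^{-z^2}\left(\frac{\Phi^2(z)\,(3-2\Phi(z))}{\Phi(\sqrt2\,z)}\right)^2 .
\end{equation}
We check in Section~\ref{numerical} that $2.008<\kappa<2.01$.

\begin{proposition}\label{classes}
The supremum of $\ARE^*_f$ is
\begin{itemize}
\item[(i)] $\kappa$ over the unimodal densities in $\cF_2$;
\item[(ii)] $2$ over the symmetric unimodal densities in $\cF_2$;
\item[(iii)] $18/\pi^2$ over the scale mixtures of centered normal densities in $\cF_2$.
\end{itemize}
\end{proposition}

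\begin{proof}
(i) Let $g(a):=\int_0^aw\big/\int_0^a\psi$ be the mean of $q$ over $(0,a)$ with weight $\psi$, and let $\rho:=\max_a\psi(a)g(a)$. For $a=\Phi(z)$,
\[
\int_0^aw=\frac{a^2(3-2a)}{12}\qquad\text{and}\qquad\int_0^a\psi=\frac{\Phi(\sqrt2\,z)}{2\sqrt\pi},
\]
so that $\kappa=144\rho^2$. We have to show that $\sup C_fD_f=\rho$.

Put $d_0:=g(1/2)=g(1)=\sqrt\pi/6$. The function $q$ increases on $(0,1/2)$, and for $a>1/2$ that interval carries at least half of the weight of $(0,a)$. Therefore
\begin{equation}\label{gbound}
g\le d_0\ \text{ on }(0,1/2],\qquad g\le(d_0+q_*)/2<1.031\,d_0\ \text{ on }(0,1).
\end{equation}

Let $I$ and $L$ be open intervals with closures in $(0,1)$; we allow $L$, but not $I$, to be empty. Define
\[
c(I):=\frac{|I|}{\int_I1/\psi}\qquad\text{and}\qquad d(L):=\frac{\int_{(0,1)\setminus L}w}{\int_{(0,1)\setminus L}\psi}.
\]
We claim that
\begin{equation}\label{nested}
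c(I)\,d(L)\le\rho\qquad\text{whenever }I\subset L\text{ or }L\subset I .
\end{equation}
Note that $c(I)\le\sup_I\psi\le p_*$ and that $p_*d_0=\psi(1/2)g(1/2)\le\rho$. So we may assume that $d(L)>d_0$. Then $L=(a,b)$ is not empty, and $d(L)$ is a weighted mean of $g(a)$ and $g(1-b)$. By \eqref{gbound}, one of $a$ and $1-b$ exceeds $1/2$. After a reflection about $1/2$ if necessary, $a>1/2$. Then $g(1-b)\le d_0$, and hence $d(L)\le g(a)$.

If $I\subset L$, then $c(I)\le\psi(a)$, and \eqref{nested} follows.

If $L\subset I$, we show that $I$ reaches far from the median. From $\int_0^1(w-d_0\psi)=0$ and $d(L)>d_0$, we get $\int_L(w-d_0\psi)<0$. As $q$ decreases on $L$, this forces $q(b)<d_0$. Since $q(\Phi(0.6))>0.298>d_0$, we have $b>\Phi(0.6)$. Write $I=(\Phi(x),\Phi(y))$, so that $m:=\max(|x|,|y|)>0.6$. The ratio $c(I)/p_*$ is the average of $e^{-z^2/2}$ over $(x,y)$. By convexity of the exponential,
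\[
e^{-z^2/2}\le1-(1-e^{-m^2/2})\,z^2/m^2\qquad\text{for }|z|\le m,
\]
and the average of $z^2$ over $(x,y)$ is $(x^2+xy+y^2)/3\ge m^2/4$. Hence $c(I)/p_*\le(3+e^{-0.18})/4<0.96$. By \eqref{gbound}, $c(I)d(L)<0.96\times1.031\,p_*d_0<\rho$. This proves \eqref{nested}.

Now let $f\in\cF_2$ be unimodal. Then $h=h_f$ is continuous, positive and unimodal on $(0,1)$, it vanishes at the endpoints, and $\mathrm d\nu_f=\mathrm du/h$. Its level sets $I_s:=\{h>s\}$, $s>0$, are nested intervals, and
\[
h=\int_0^\infty1_{I_s}\dd s,\qquad\frac1h=\int_0^\infty(1-1_{I_r})\,\frac{\mathrm dr}{r^2}.
\]
By \eqref{parts} and Tonelli's theorem, $C_f$ is a weighted mean of the numbers $c(I_s)$ with $I_s\neq\emptyset$, and $D_f$ is a weighted mean of the numbers $d(I_r)$. Thus \eqref{nested} yields $C_fD_f\le\rho$.

For sharpness, let $a$ maximize $\psi g$. Let $\ell_n$ be equal to $1$ on $(0,a-1/n]$, equal to $\sqrt n$ on $[a,1)$, and linear in between. For large $n$, $h_n:=\min(n\psi,\ell_n)$ is a unimodal profile that is maximal at $a$. Since $h_n\ge\psi$ and $1/h_n\to1_{(0,a)}$, the corresponding $D_f$ tends to $g(a)$. Applying \eqref{peak} to $h_n$ brings $C_fD_f$ arbitrarily close to $\psi(a)g(a)=\rho$.

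\medskip
(ii) This is Proposition~\ref{symuni}, since $\int_0^1v\,\Phi^{-1}=1/(2\sqrt\pi)$.

\medskip
(iii) Let $F(x)=\mathrm E\,\Phi(x/S)$, where $S$ is a positive random variable. For $\lambda>1$, the map $u\mapsto\Phi(\lambda\Phi^{-1}(u))$ has derivative $\lambda e^{-(\lambda^2-1)z^2/2}$ at $u=\Phi(z)$, so it is concave on $[1/2,1)$. Jensen's inequality gives $\Phi^{-1}(F(\lambda x))\le\lambda\Phi^{-1}(F(x))$ for $x>0$. In other words, $F^{-1}/\Phi^{-1}$ is nondecreasing on $(1/2,1)$, a known property of normal scale mixtures (compare \cite{EO78}). From \eqref{cheb}, with $J=G=\Phi^{-1}$, we get $D_f\le1/(2\sqrt\pi)$. As $C_f\le p_*$, it follows that $\ARE_f^*\le18/\pi^2$.

For sharpness, take $F(x)=(1-\epsilon)\Phi(x)+\epsilon\,\Phi(x/\epsilon^3)$ and let $\epsilon\to0$. On $(0,\infty)$, we have $(1-\epsilon)(1-\Phi)\le1-F\le1-\Phi$. The functions $T=w$ and $T=\psi$ are concave and symmetric, and vanish at the endpoints, so
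\[
(1-\epsilon)\,T(\Phi)\le T(F)\le T(\Phi)\qquad\text{on }\mathbb R .
\]
Hence $D_f$ tends to its Gaussian value $1/(2\sqrt\pi)$. Fix $\delta>0$. For small $\epsilon$, we have $f\le\Phi'$ outside $[-\delta,\delta]$, and therefore
\[
\frac1{C_f}=\frac{\int f^2/\psi(F)}{\int f^2}\le\frac1{1-\epsilon}\left(\frac1{\Phi'(\delta)}+\frac1{\int f^2}\right).
\]
Since $\int f^2\ge1/(2\sqrt\pi\,\epsilon)$ and $\delta$ is arbitrary, $C_f\to p_*$.
\end{proof}

The value suggested in \cite{HSV} is thus exact for normal scale mixtures, but it is already exceeded among symmetric unimodal densities. We have not determined the supremum over log-concave densities.

\subsection{The elliptical case}\label{elliptical}

Hallin and Paindaveine \cite{HP02,HP04} constructed signed-rank tests for $k$-variate VARMA models with elliptical innovations. Let $k\ge2$. As in \cite{HP04}, assume that the radial density $f$ is a.e.\ positive on $(0,\infty)$, that $\int_0^\infty r^{k+1}f(r)\dd r<\infty$, and that $f^{1/2}$ and its weak derivative belong to $L^2(r^{k-1}\mathrm dr)$. Call $\cF_{2,k}$ the class of such $f$. Let $\tilde f$ be the probability density proportional to $r^{k-1}f(r)$, with distribution function $\tilde F$ and quantile function $Q$.

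The ARE, with respect to the Gaussian procedure, of the test with (uncentered) radial scores $J_1$ and $J_2$ is \cite{HP02,HP04}
\[
\frac{1}{k^2\,\cK(J_1)\cK(J_2)}\left(\int_0^1J_1\,\varphi_f(Q)\right)^2\left(\int_0^1J_2\,Q\right)^2 .
\]
The Spearman-type test uses $J_1=J_2=u$. The van der Waerden test uses $J_1=J_2=\Psi_k$, the quantile function of the $\chi_k$ distribution. The ARE of the former with respect to the latter is therefore $\ARE^*_{k,f}=9k^2C^2D^2$, with
\[
C:=\frac{\int_0^1u\,\varphi_f(Q)}{\int_0^1\Psi_k\,\varphi_f(Q)}\qquad\text{and}\qquad D:=\frac{\int_0^1u\,Q}{\int_0^1\Psi_k\,Q}.
\]
Let $p_k:=\max1/\Psi_k'$ be the maximum of the $\chi_k$ density, and let
\[
q_k:=\sup_{0<t<1}\frac{1-t^2}{2\int_t^1\Psi_k}.
\]

\begin{proposition}\label{ell}
For every $k\ge2$,
\[
\sup_{f\in\cF_{2,k}}\ARE^*_{k,f}=(3k\,p_kq_k)^2 .
\]
As $k\to\infty$, this supremum is asymptotic to $9k/\pi$.
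\end{proposition}

\begin{proof}
Let $J$ be $u$ or $\Psi_k$, and let $h:=\tilde f\circ Q$. The analogue of \eqref{parts} is
\begin{equation}\label{partsk}
\int_0^1J\varphi_f(Q)=\int_0^1J'h+(k-1)\int_0^1\frac JQ,\qquad
\int_0^1JQ=\int_0^\infty T_J(\tilde F(r))\dd r .
\end{equation}
The second identity is Tonelli's theorem. For the first, note that $H:=J(\tilde F)\tilde f$ is nonnegative, integrable and locally absolutely continuous, that $H\varphi_f$ is integrable by the Cauchy-Schwarz inequality, and that
\[
\int_a^b\Big(J'(\tilde F)\tilde f^2+(k-1)\frac Hr\Big)\dd r=H(b)-H(a)+\int_a^bH\varphi_f\dd r .
\]
Let $b\to\infty$ along a sequence on which $H(b)\to0$. The left-hand side is then seen to be bounded uniformly in $a$. Thus $H/r$ is integrable, so $H(a)\to0$ along some sequence $a\to0$. The identity follows.

Since $\Psi_k'\ge1/p_k$, and hence $\Psi_k\ge u/p_k$, \eqref{partsk} gives $0<C\le p_k$ and $0<D\le q_k$.

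Conversely, let $0<c<p_k$ and $0<d<q_k$. The functions $\alpha:=1-c\Psi_k'$ and $\beta:=(1-u^2)/2-dT_{\Psi_k}$ are positive somewhere, and negative near $1$. Define $h_{s,t}$ as in the proof of Proposition~\ref{range}, with $1/\Psi_k'$ in place of $\psi$, and put $Q(u):=\int_0^u1/h_{s,t}$. Then $Q=\Psi_k$ on an interval $(0,u_0]$ that does not depend on $(s,t)$, and $Q-\Psi_k$ is constant near $1$. So $\tilde f$ is positive and locally Lipschitz, equal to the $\chi_k$ density near $0$ and to a shift of it near infinity. The radial density $r^{1-k}\tilde f(r)$ thus belongs to $\cF_{2,k}$.

By \eqref{partsk}, the equations $C=c$ and $D=d$ again read $s+e_1=0$ and $t+e_2=0$, where $e_1$ now includes the additional term $(k-1)\int_0^1(u-c\Psi_k)/Q$. That term is bounded and continuous in $(s,t)$, because $|u-c\Psi_k|\le p_k\Psi_k$ and $Q\ge\min(\Psi_k,\Psi_k(u_0))$. Brouwer's theorem provides a solution, so the bound is sharp.

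Finally, Stirling's formula gives $p_k\to\pi^{-1/2}$, $\mathrm E\chi_k\sim\sqrt k$, and $\operatorname{Var}\chi_k=O(1)$. The ratio defining $q_k$ is $(1+t)/2$ divided by the average of $\Psi_k$ over $(t,1)$. This average lies between $\mathrm E\chi_k$ and $\mathrm E\chi_k+(\operatorname{Var}\chi_k/(1-t))^{1/2}$. Hence $\sqrt k\,q_k\to1$.
\end{proof}

\section{Some numerical results}\label{numerical}

We first locate the constant $\kappa$. Taking $z=0.06$ in \eqref{kappa} gives $\kappa>2.008$. By \eqref{gbound}, the values $z\le0$ contribute at most $2$. For $a=\Phi(z)$ with $z>0$,
\[
g(a)-d_0=\frac{\int_{1/2}^a(q-d_0)\psi}{\int_0^a\psi}\le(q_*-d_0)\,\frac{z/(2\pi)}{1/(4\sqrt\pi)}<0.069\,d_0z .
\]
Hence $\kappa\le2\max_ze^{-z^2+0.138z}=2e^{0.069^2}<2.01$. Numerically, the maximum in \eqref{kappa} is reached near $z=0.059$, and $\kappa\approx2.0081$. In the nearly extremal unimodal laws constructed above, about $52.4\%$ of the mass is spread almost uniformly over an interval, and the rest is concentrated near one end of it.

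Table~\ref{tab} compares the earlier bounds with the exact suprema for two standard competitors of $\phi^r_{\rm SWW}$. These are the van der Waerden autocorrelations, and the Wilcoxon autocorrelations, which have scores $J_1=v$ and $J_2=\log(u/(1-u))$. For the latter, $\cK(J_2)=\pi^2/3$, $J_2'(1/2)=4$, $\|J_2\|_1=2\log2$, and $\int_0^1vJ_2=1/2$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|cc|}
\hline
 & van der Waerden & Wilcoxon\\
\hline\hline
bound of \cite{HSV}, symmetric $f$ & $36/\pi^2\approx3.648$ & $\pi^2/4\approx2.467$\\
supremum, all $f$ or symmetric $f$ & $9/4$ & $(\pi/(4\log2))^2\approx1.284$\\
supremum, symmetric unimodal $f$ & $2$ & $\pi^2/9\approx1.097$\\
\hline
\end{tabular}
\caption{Upper bounds on the ARE of Spearman-Wald-Wolfowitz (or Kendall) autocorrelations with respect to van der Waerden and Wilcoxon autocorrelations. The last two rows come from Propositions~\ref{convex} and~\ref{symuni}.}\label{tab}
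\end{table}

In the elliptical case, numerical evaluation for $k=2,3,4$ gives $p_k\approx0.6065$, $0.5871$, $0.5797$ and $q_k\approx0.4222$, $0.3538$, $0.3148$. The suprema in Proposition~\ref{ell} are then about $2.36$, $3.5$ and $4.8$. For $k=1$, the same formula returns $9/4$.

\begin{thebibliography}{99}

\bibitem{C88} Cap\'era\`a, P. (1988). Tail ordering and asymptotic efficiency of rank tests. \emph{Ann. Statist.} 16, 470--478.

\bibitem{CS58} Chernoff, H. and Savage, I.R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

\bibitem{EO78} Efron, B. and Olshen, R.A. (1978). How broad is the class of normal scale mixtures? \emph{Ann. Statist.} 6, 1159--1164.

\bibitem{FGH} Ferguson, T.S., Genest, C. and Hallin, M. (2000). Kendall's tau for serial dependence. \emph{Canad. J. Statist.} 28, 587--604.

\bibitem{G70} Gastwirth, J.L. (1970). On asymptotic relative efficiencies of a class of rank tests. \emph{J. Roy. Statist. Soc. Ser. B} 32, 227--232.

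\bibitem{GW68} Gastwirth, J.L. and Wolff, S.S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.} 39, 2128--2130.

\bibitem{H94} Hallin, M. (1994). On the Pitman non-admissibility of correlogram-based methods. \emph{J. Time Ser. Anal.} 15, 607--611.

\bibitem{HP02} Hallin, M. and Paindaveine, D. (2002). Optimal procedures based on interdirections and pseudo-Mahalanobis ranks for testing multivariate elliptic white noise against ARMA dependence. \emph{Bernoulli} 8, 787--815.

\bibitem{HP04} Hallin, M. and Paindaveine, D. (2004). Rank-based optimal tests of the adequacy of an elliptic VARMA model. \emph{Ann. Statist.} 32, 2642--2678.

\bibitem{HP94} Hallin, M. and Puri, M.L. (1994). Aligned rank tests for linear models with autocorrelated error terms. \emph{J. Multivariate Anal.} 50, 175--237.

\bibitem{HSV} Hallin, M., Swan, Y. and Verdebout, T. (2014). On Hodges and Lehmann's ``$6/\pi$ result''. In \emph{Contemporary Developments in Statistical Theory}, Springer. Numbering follows arXiv:1304.1390.

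\bibitem{HT00} Hallin, M. and Tribel, O. (2000). The efficiency of some nonparametric rank-based competitors to correlogram methods. In \emph{Game Theory, Optimal Stopping, Probability and Statistics}, IMS Lecture Notes Monogr. Ser. 35, 249--262.

\bibitem{HL56} Hodges, J.L. and Lehmann, E.L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.

\bibitem{HL61} Hodges, J.L. and Lehmann, E.L. (1961). Comparison of the normal scores and Wilcoxon tests. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1, 307--317.

\bibitem{L84} Loh, W.-Y. (1984). Bounds on AREs for restricted classes of distributions defined via tail-orderings. \emph{Ann. Statist.} 12, 685--701.

\bibitem{MSSV} Maaroufi, N., Sabbah, C., Swan, Y. and Verdebout, T. (2011). A remark on the ARE between Wilcoxon's and van der Waerden's scores. arXiv:1111.4517.

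\bibitem{vdV} van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}
\end{document}
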